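\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\mm}[1]{\mathbf{#1}}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf A short proof of a necessary condition\\
for nonmonotonic dose response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network whose interactions have fixed signs and in which every
variable inhibits itself. Yu and Sontag proved that if the output is a
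nonmonotonic function of the dose along a stable, nondegenerate branch of
steady states, then the network has an incoherent feedforward loop, or else it
has both a positive feedback loop disjoint from some input-output path and a
negative feedback loop between the input and the output. Their proof expands
minors over cycle covers and invokes a theorem from monotone systems theory.
We give a proof that needs neither. It consists of two short lemmas on the
linear equations satisfied by the sensitivities. Where the sensitivity of the
output vanishes, tracing two opposing influences backwards produces the
feedforward loop or the positive loop. Where it does not vanish, a geometric
series produces an input-output path of the same sign or the negative loop.
The only consequence of stability that we use is that no eigenvalue of the
Jacobian matrix has positive real part.
\end{abstract}

\section{Introduction and background}

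When the steady state output of a network first rises and then falls as the
input grows, or the reverse, its dose response is called biphasic. The response
of T-cells to antigen is an example~\cite{Lever}. One would like to know what
such a curve reveals about the wiring of the network.

The usual explanation is an incoherent feedforward loop (IFFL), and it was
suggested in~\cite{Lever} that one must be present. Yu and Sontag~\cite{YS24}
showed that a positive feedback loop (PFBL) acting with a negative feedback
loop (NFBL) can take its place, and that nothing else can. They assume that the
interactions have fixed signs, that every variable inhibits itself, and that
the Jacobian matrix is nonsingular along the branch of steady states. Calling a
response quasi-adaptive if its derivative vanishes somewhere, and writing I/O
for input-output, their results are the following implications.
\[
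\begin{array}{ccl}
\text{Quasi-adaptive, with an I/O path} & \Longrightarrow &
  \text{IFFL, or PFBL disjoint from an I/O path}\\
\Uparrow\\
\text{Biphasic}\\
\Uparrow\\
\text{Stable biphasic} & \Longrightarrow &
  \text{IFFL, or NFBL between input and output}
\end{array}
\]
Their main theorem~\cite[Corollary III.11]{YS24} combines the two rows. The
purpose of this note is to prove it, together with the whole diagram, more
simply.

In~\cite{YS24} the top row is obtained from Cramer's rule. The terms of a minor
are matched with cycle covers of an auxiliary graph, and their signs are
computed from cycle decompositions of permutations. This method is classical in
qualitative matrix theory~\cite{BMQ}, \cite[Section 3.2]{BS}, and related
expansions over paths appear in~\cite{Radulescu,Wang}. The bottom row is
obtained from a theorem on monotonic transients of nonlinear
systems~\cite[Theorem 1]{Ascensao}, by following a trajectory from one steady
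state to another. The recent sequel~\cite{YS26} lets the dose enter several
equations, relaxes the hypotheses, and removes a case distinction by giving the
dose a node of its own. It still works with Cramer's rule and cycle covers, and
it formulates stability through the convergence of trajectories.

We adopt the extra node from~\cite{YS26}, and argue directly with the vector of
sensitivities. For the top row, we find a node at which two influences oppose
each other, trace both backwards, and reroute an I/O path along the first trace
that it meets (Lemma~\ref{lem:zero}). For the bottom row, we write the
sensitivity as a sum over walks (Lemma~\ref{lem:nonzero}). No determinant is
expanded and no trajectory is followed. Besides elementary linear algebra, the
proof uses the chain rule, the intermediate value theorem, and the geometric
series of a matrix.

Several ingredients are old. That each change of a variable is explained by one
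of its regulators is the sign consistency rule of~\cite{Siegel}. Following such
regulators back to a positive cycle is a standard proof of Thomas' rule for
Boolean networks; see~\cite{Aracena}. The geometric series is the usual way to
show that a nonsingular M-matrix has a nonnegative
inverse~\cite[Chapter 6]{BP}. The step that we have not seen elsewhere is the
rerouting along one of two traces, which is what makes the PFBL disjoint from
an I/O path.

The proof is complete with Corollary~\ref{cor:main}.
Section~\ref{sec:alternative}, on which it does not depend, adapts the argument
to other hypotheses, including those of~\cite{YS26}.

\subsection{Notations}

\begin{itemize}
\item $[n]=\{1,\dots,n\}$, $\mm I$ is the identity matrix, and
  $\hat{\mm e}_1=(1,0,\dots,0)^\top$.
\item The index $0$ denotes the input, and a fixed index $j\in[n]$ denotes the
  output.
\item A matrix is Hurwitz if all its eigenvalues have negative real part.
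\end{itemize}

\section{Signed linear equations}
\label{sec:linear}

Let $\mm A=(\vv b\mid\mm J)$ be a real $n\times(n+1)$ matrix with entries
$a_{ik}$, where $1\le i\le n$ and $0\le k\le n$. Thus $\vv b$ is column $0$ and
$\mm J$ is square. We assume $a_{ii}<0$ for all $i\in[n]$, and study solutions
of
\begin{equation}\label{eq:linear}
  v_0=1,\qquad \sum_{k=0}^n a_{ik}v_k=0\quad\text{for all } i\in[n].
\end{equation}
With $\vv v=(v_1,\dots,v_n)^\top$, this says $\mm J\vv v+\vv b=\vv 0$.

\subsection{Graph of the equations}

The \df{J-graph} $G$ of $\mm A$ has nodes $0,1,\dots,n$. Whenever $k\ne i$ and
$a_{ik}\ne0$, it has an edge $k\to i$ with the sign of $a_{ik}$. We leave out
self-loops, and no edge enters node $0$.

The \df{sign} of a directed walk is the product of the signs of its edges; it
is $+1$ if there are none. A \df{path} is a walk with distinct nodes, and an
\df{I/O path} is a path from $0$ to $j$. An \df{IFFL} is a pair of I/O paths
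with opposite signs. A \df{PFBL} or \df{NFBL} is a directed cycle, necessarily
of length at least two, whose sign is positive or negative respectively.
\df{Disjoint} always means vertex-disjoint. A cycle lies \df{between input and
output} if it can be reached from $0$, and $j$ can be reached from it.

\subsection{Loops forced by a solution}

The two lemmas treat the cases $v_j=0$ and $v_j\ne0$.

\begin{lem}\label{lem:zero}
Suppose that $G$ has an I/O path and that \eqref{eq:linear} has a solution with
$v_j=0$. Then $G$ has an IFFL, or a PFBL disjoint from some I/O path.
\end{lem}

\begin{proof}
Let $S=\{i: v_i\ne0\}$, so $0\in S$ and $j\notin S$. For $i\in S\setminus\{0\}$,
the sum $\sum_k a_{ik}v_kv_i=0$ has the negative term $a_{ii}v_i^2$, and hence a
positive term. Choose one, and call its index $p(i)\in S\setminus\{i\}$ the
\emph{parent} of $i$. The edge $p(i)\to i$ has sign $\sgn(v_{p(i)}v_i)$, so a
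walk of such edges from $q$ to $m$ has sign $\sgn(v_qv_m)$. For $m\in S$ define
the \emph{trace}
\[
  T(m)=\{m,\ p(m),\ p(p(m)),\ \dots\}\subseteq S,
\]
stopping when node $0$ is reached or a node would be repeated. A trace that
does not contain $0$ contains a cycle of parent edges, which is a PFBL.

Take an I/O path $P$. Let $k$ be its last node in $S$, and $c$ the next node.
Row $c$ of \eqref{eq:linear} has the nonzero term $a_{ck}v_k$, and hence a term
$a_{c\ell}v_\ell$ of the opposite sign. Let $q$ be the first node of $P$ in
$T(k)\cup T(\ell)$; it comes no later than $k$. For each $m\in\{k,\ell\}$ with
$q\in T(m)$, form the walk
\[
  Q_m:\qquad 0\xrightarrow{\ \text{along }P\ }q
  \xrightarrow{\ \text{along }T(m)\ }m\longrightarrow c
  \xrightarrow{\ \text{along }P\ }j .
\]
The nodes before $q$ and the nodes from $c$ onwards are disjoint parts of $P$,
and by the choice of $q$ and $k$ they lie in neither trace. So $Q_m$ is an I/O
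path. Its part from $q$ to $c$ has sign $\sgn(v_q)\sgn(a_{cm}v_m)$.

If $q$ lies in both traces, then $Q_k$ and $Q_\ell$ have opposite signs and
form an IFFL. Otherwise, write $\{k,\ell\}=\{m,m'\}$ with
$q\in T(m)\setminus T(m')$. Then $T(m')$ also misses the part of $Q_m$ from $q$
to $m$, because a trace is closed under taking parents, and taking parents from
any node of that part leads to $q$. Thus $T(m')$ is disjoint from $Q_m$. In
particular it does not contain $0$, so it contains a PFBL.
\end{proof}

\begin{lem}\label{lem:nonzero}
Suppose that $\mm J$ is invertible and that the solution of \eqref{eq:linear}
has $v_j\neq0$.
\begin{enumerate}
\item $G$ has an I/O path.
\item If no eigenvalue of $\mm J$ has positive real part, then $G$ has an I/O
  path with the sign of $v_j$, or an NFBL between input and output.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The vectors in $\R^n$ supported on nodes reachable from $0$ form a subspace
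that contains $\vv b$ and is invariant under $\mm J$, hence under $\mm J^{-1}$.
It therefore contains $\vv v=-\mm J^{-1}\vv b$.

(2) Replacing $\mm J$ by $\mm J-\varepsilon\mm I$ for a small $\varepsilon>0$
changes neither $G$ nor the sign of $v_j$, so we may assume that $\mm J$ is
Hurwitz. For small $h>0$, the matrix $\mm M=\mm I+h\mm J$ has positive
diagonal, and its eigenvalues $1+h\lambda$ satisfy
$|1+h\lambda|^2=1+2h\operatorname{Re}\lambda+h^2|\lambda|^2<1$. Hence
$\vv v=h(\mm I-\mm M)^{-1}\vv b=h\sum_{r\ge0}\mm M^r\vv b$, that is,
\[
  v_j=h\sum_{r\ge0}\ \sum_{\substack{i_0,\dots,i_r\in[n]\\ i_r=j}}
      M_{i_ri_{r-1}}\cdots M_{i_1i_0}\,b_{i_0}.
\]
One of these products must have the sign of $v_j$. Discarding its diagonal
factors, which are positive, leaves a walk from $0$ to $j$ with that sign.
Remove cycles from this walk, one at a time, until it is a path. Each removed
cycle lies between input and output, and if none is negative, then the path
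still has the sign of $v_j$.
\end{proof}

\section{Response along a branch of steady states}
\label{sec:response}

Consider a system with $C^1$ right-hand side, dose $u$ and output $x_j$,
\begin{equation}\label{eq:system}
  \dot{\vv x}=\vv F(\vv x,u).
\end{equation}
A \df{branch} is a $C^1$ curve $\vv x^*(u)$, defined on an interval $U$, with
$\vv F(\vv x^*(u),u)=\vv 0$. Fix a branch. Let $\vv b(u)$ and $\mm J(u)$ be
$\partial\vv F/\partial u$ and $\partial\vv F/\partial\vv x$ at
$(\vv x^*(u),u)$, and put $\mm A(u)=(\vv b(u)\mid\mm J(u))$. We assume
throughout this section that the sign ($+$, $-$ or $0$) of each entry of
$\mm A(u)$ is independent of $u$, and that $\mm J(u)$ has negative diagonal.
All the matrices $\mm A(u)$ then have the same J-graph $G$. By the chain rule,
\[
  \text{the sensitivities } v_i=\partial_ux_i^*(u)
  \text{ solve \eqref{eq:linear} with } \mm A=\mm A(u).
\]
We use two hypotheses, each required for all $u\in U$:
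\begin{gather}
  \mm J(u)\text{ is invertible;}\tag{H0}\\
  \mm J(u)\text{ is invertible and has no eigenvalue with positive real part.}
  \tag{H1}
\end{gather}

\begin{defn}
The branch is \df{quasi-adaptive} if $\partial_ux_j^*$ vanishes somewhere, and
\df{biphasic} if $\partial_ux_j^*$ takes both positive and negative values. It
is \df{stable biphasic} if it is biphasic and satisfies (H1).
\end{defn}

\begin{rmk}
The systems of~\cite{YS24} are those with
$\vv F=\vv f(\vv x)+\hat{\mm e}_1g(u)$, where $g'$ has a constant nonzero sign.
Their assumption (A0) provides branches satisfying (H0). Their assumption (A1)
asks for a Hurwitz Jacobian matrix, which already gives (H1), and also for the
convergence of all trajectories, which we do not need. More generally, every
asymptotically stable branch satisfying (H0) satisfies (H1), since a steady
state is unstable if its Jacobian matrix has an eigenvalue with positive real
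part~\cite[Theorem 4.7]{Khalil}. So a response that is stable biphasic in the
sense of~\cite{YS24} is stable biphasic in ours.
\end{rmk}

\subsection{Quasi-adaptive and biphasic branches}

The first theorem contains~\cite[Theorems III.5 and III.6]{YS24}.

\begin{thm}\label{thm:positive}
Consider a branch of \eqref{eq:system} satisfying {\rm(H0)}.
\begin{enumerate}
\item If $G$ has no I/O path, then $x_j^*$ is constant.
\item Suppose that the branch is biphasic, or that it is quasi-adaptive and $G$
  has an I/O path. Then $G$ has an IFFL, or a PFBL disjoint from some I/O path.
\end{enumerate}
\end{thm}

\begin{proof}
Without an I/O path, Lemma~\ref{lem:nonzero}(1) gives $\partial_ux_j^*=0$
throughout $U$, which proves (1). If the branch is biphasic, then $G$ has an
I/O path by (1), and the branch is quasi-adaptive by the intermediate value
theorem. In both cases of (2), apply Lemma~\ref{lem:zero} at a zero of
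$\partial_ux_j^*$.
\end{proof}

The following example illustrates Lemma~\ref{lem:zero} and confirms that an
IFFL need not be present. Its loops are arranged as
in~\cite[Example III.8]{YS24}, but it can be checked by hand, including global
stability.

\begin{ex}
On $\R^3$, with $u\in(0,\pi)$ and output $x_1$, let
\[
  \dot x_1=u-x_1-x_2,\qquad
  \dot x_2=x_1-x_2+x_3-\tfrac12\sin x_3,\qquad
  \dot x_3=x_2-x_3 .
\]
The only I/O path is $0\to1$, so there is no IFFL. The steady state is
$(\tfrac12\sin s,\,s,\,s)$, where $u=s+\tfrac12\sin s$. As $u$ increases from
$0$ to $\pi$, so does $s$, and $x_1^*$ is bell-shaped.

At the peak, $(v_0,v_1,v_2,v_3)=(1,0,1,1)$. The proof of Lemma~\ref{lem:zero}
takes $k=q=0$, $c=1$ and $\ell=2$, and finds the PFBL $2\rightleftarrows3$ in
the trace $T(2)$. The loop $1\rightleftarrows2$ is an NFBL.

To check stability, put $w=x_1+x_3$, so that $\dot w=u-w$ and
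$\dot x_2=w-x_2-\tfrac12\sin x_3$. In the coordinates $(w,x_2,x_3)$, the
symmetric part of the Jacobian matrix has eigenvalues $-1$ and
$-1\pm\sqrt{1/4+\beta^2}$, where $\beta=\tfrac12-\tfrac14\cos x_3$. These are
at most $-1+\sqrt{13}/4<0$ everywhere. Hence the Jacobian matrix is Hurwitz,
and every solution converges exponentially to the steady state.
\end{ex}

\subsection{Stable biphasic branches}

The second theorem contains~\cite[Theorem III.10]{YS24}.

\begin{thm}\label{thm:negative}
Consider a branch of \eqref{eq:system} satisfying {\rm(H1)}. If $G$ has no IFFL
and no NFBL between input and output, then $x_j^*$ is monotonic.
\end{thm}

\begin{proof}
If $\partial_ux_j^*$ had opposite signs at two doses, then
Lemma~\ref{lem:nonzero}(2), applied at each, would give I/O paths of opposite
signs, that is, an IFFL.
\end{proof}

The main theorem of~\cite{YS24} follows.

\begin{cor}\label{cor:main}
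If a branch of \eqref{eq:system} is stable biphasic, then $G$ has an IFFL, or
it has both a PFBL disjoint from some I/O path and an NFBL between input and
output. In particular, when $\vv F=\vv f(\vv x)+\hat{\mm e}_1g(u)$:
\begin{itemize}
\item if $j=1$, there are a PFBL avoiding node $1$ and an NFBL in the strongly
  connected component of node $1$;
\item if $j\ne1$, there are two paths of opposite signs from $1$ to $j$, or
  else there are a PFBL disjoint from some path from $1$ to $j$ and an NFBL
  that can be reached from $1$ and from which $j$ can be reached.
\end{itemize}
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:positive} and~\ref{thm:negative}. In the special
case, the only edge at node $0$ is $0\to1$, so the I/O paths are the paths from
$1$ to $j$ preceded by this edge. For $j=1$ there is just one I/O path, and
hence no IFFL.
\end{proof}

\section{Alternative hypotheses}
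\label{sec:alternative}

Since \eqref{eq:system} allows any dependence on $u$, the activating and
inhibiting controls $k_cu(T_1-x_1)$ and $-k_cux_1$ used for the T-cell model
in~\cite[Sections IV and V]{YS24} need no separate calculation. For $k_c>0$,
$u\ge0$ and $0<x_1<T_1$, each gives $b_1$ a fixed nonzero sign and contributes
$-k_cu\le0$ to $a_{11}$. We record three further variations. The last two are
the hypotheses of~\cite{YS26}.

\begin{rmk}[Doses that do not form an interval]
Corollary~\ref{cor:main} needs only two doses $u_1,u_2$ at which (H1) holds,
$\mm A$ has the same sign pattern, and $v_j$ has opposite signs. The proof of
Theorem~\ref{thm:negative} uses nothing more. To apply Lemma~\ref{lem:zero},
take $N>\max_i\|\mm J(u_i)\|$ and join the four matrices
\[
  \mm A(u_1),\qquad (\vv b(u_1)\mid\mm J(u_1)-N\mm I),\qquad
  (\vv b(u_2)\mid\mm J(u_2)-N\mm I),\qquad \mm A(u_2)
\]
by three line segments. The sign pattern is constant along them. The square
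block is invertible, by (H1) on the outer segments and by the choice of $N$ on
the middle one. So $v_j$ varies continuously and vanishes somewhere.
\end{rmk}

\begin{rmk}[Entries that may vanish]
Fix an $n\times(n+1)$ matrix $\mm\Sigma$ with entries $0,\pm1$ and
$\Sigma_{ii}=-1$, and let $G$ be its J-graph. Assume only that each nonzero
entry of $\mm A(u)$ has the sign prescribed by $\mm\Sigma$. The conclusions for
biphasic and stable biphasic branches remain true. Indeed, the proof of
Lemma~\ref{lem:nonzero} does not use $a_{ii}<0$, and the J-graph of $\mm A(u)$
is a subgraph of $G$, so Theorems~\ref{thm:positive}(1) and~\ref{thm:negative}
are unaffected.

Now assume (H0), and let $v_j$ have opposite signs at $u_1<u_2$. For
$\varepsilon>0$, the matrix $\mm A(u)+\varepsilon\mm\Sigma$ has exactly the sign
pattern $\mm\Sigma$. If $\varepsilon$ is small, its square block is invertible
on the compact interval $[u_1,u_2]$, and the corresponding $v_j$ still has
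opposite signs at the ends. Apply Lemma~\ref{lem:zero} at a zero in between.
The conclusion for merely quasi-adaptive branches does fail in this setting, as
$\dot x_1=u^3-x_1$ shows.
\end{rmk}

\begin{rmk}[Locally attracting branches]
Under (H0), if each $\vv x^*(u)$ attracts an open ball, then (H1) holds. This
is a standard consequence of the center-stable manifold
theorem~\cite[Theorem III.7]{Shub}: if the derivative of a $C^1$ local
diffeomorphism of $\R^n$ at a fixed point has an eigenvalue of modulus greater
than $1$, then all forward orbits staying sufficiently near that point lie in
one $C^1$ disc of dimension less than $n$. If $\mm J(u)$ had an eigenvalue with
positive real part, this would apply to the time-one map of the flow. Every
solution converging to $\vv x^*(u)$ would then lie in the disc at some integer
time, so the basin of attraction would have measure zero.
\end{rmk}

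\section{Discussion}

The proof separates the roles of the hypotheses. Self-inhibition gives each
responding variable a parent, and so accounts for the positive loop. Stability
makes the geometric series converge, and so accounts for the negative loop.
Lemma~\ref{lem:zero} does not even require $\mm J$ to be invertible. It is also
constructive: from the signs of the sensitivities at a dose where $v_j=0$, it
exhibits the IFFL, or the PFBL together with an I/O path that avoids it.

The determinant expansions of~\cite{YS24,YS26} give further information, namely
the sign of every term of a symbolic minor. We have not reproved those results,
since the necessary condition for biphasic response does not require them.

\end{document}
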